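\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator*{\argmin}{argmin}

\title{The cost of scalable softmax optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many methods fit a softmax with $K$ classes by sampling a few datapoints and classes at a time, so that the cost of an iteration does not grow with $K$. We determine how many iterations they need. With no complexity assumption, we prove that every method that samples uniformly, whatever its loss function and update rule, needs $K^2$ iterations up to logarithmic factors, on $2K$ datapoints that can be fitted perfectly. With fewer iterations its log-loss is essentially no better than that of the uniform prediction. The Implicit SGD method of Fagan and Iyengar attains this bound. For unrestricted algorithms we prove that beating the uniform prediction on separable data, maximizing the likelihood on arbitrary data, and batch maximum inner product search all have the same runtime exponent in $K$. In the worst case, accepting bias therefore saves no power of $K$.
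\end{abstract}

\section{Introduction}

A softmax classifier with weights $W=[w_1,\dots,w_K]\in\R^{D\times K}$ assigns label $k$ to a feature vector $x$ with probability proportional to $e^{x^\top w_k}$. It is fitted to datapoints $(x_1,y_1),\dots,(x_N,y_N)$ by minimizing the mean log-loss
\begin{equation}\label{eq:loss}
L(W)=\frac1N\sum_{i=1}^N\ell_i(W),\qquad
\ell_i(W)=\log\sum_{k=1}^Ke^{x_i^\top w_k}-x_i^\top w_{y_i}.
\end{equation}
We assume $\|x_i\|_2\le1$ and $K\ge3$. The uniform prediction $W=0$ has loss $\log K$. A datapoint is \emph{misclassified} unless its label has the strictly largest score. A dataset has \emph{margin} $\gamma$ if some $W^\circ$ with columns of norm at most one satisfies $x_i^\top(w^\circ_{y_i}-w^\circ_k)\ge\gamma$ for all $i$ and $k\ne y_i$. In that case $L(RW^\circ)\le Ke^{-R\gamma}$, so the loss can be made arbitrarily small. We write $L^*_R$ for the least loss over matrices with columns of norm at most $R$.

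Each normalizing sum in \eqref{eq:loss} involves $K$ inner products. The usual remedy is to look at only a few randomly drawn classes, as in importance sampling \citep{bengio}, noise contrastive estimation \citep{mnih} and one-vs-each \citep{titsias}. These methods are biased, since they optimize something other than $L$. Building on the double-sum of \citet{raman}, \citet{fagan} obtained two unbiased methods, Implicit SGD and U-max, that cost $O(D)$ per iteration and never evaluate a normalizer. Later work on related methods \citep{wang,wei,gladin} has brought the convergence rate to $O(T^{-1/2})$ in the number of iterations $T$, with constants that may grow with $K$.

The purpose of a cheap iteration is to make the whole computation cheap. Whether any method can guarantee this has, to our knowledge, remained open. The known obstacles concern particular estimators or families of updates \citep{bamler,lin,wei}. Oracle lower bounds for finite sums \citep{agarwal,woodworth} do not settle the question, because the gradient of a single term of the double-sum reveals $x_i$, and so about $N$ queries reveal the entire problem. The hardness results of \citet{backurs} for empirical risk minimization are conditional, and concern other models at high accuracy.

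We answer the question for methods that sample uniformly, and reduce it exactly to a search problem for all other algorithms. Specifically, we:
\begin{enumerate}
\item Prove that every sampled method needs nearly $K^2$ iterations to improve noticeably on the uniform prediction, even on separable data (Section~\ref{sec:lower}).
\item Bound the convergence rate of Implicit SGD and conclude that its dependence on $K$ is optimal on separable data (Section~\ref{sec:implicit}).
\item Show that any algorithm that beats the uniform prediction on separable data can be turned into one that maximizes the likelihood on all data, with the same exponent in $K$. The best possible exponent is that of maximum inner product search (Section~\ref{sec:general}).
\end{enumerate}

\section{Sampled methods}

\subsection{Definition}

A \emph{sampled method} keeps a record for each class, a record for each datapoint, and a working memory. An iteration has $m$ slots, each designated in advance to draw a class or a datapoint. All draws are uniform and independent. Drawing a class loads its record. Drawing a datapoint loads its features, its record and the record of its label. The working memory and the loaded records are then overwritten by an \emph{arbitrary} function of the iteration number, the drawn indices, the working memory and everything loaded. The working memory and the records loaded in one iteration together occupy at most $S\ge m$ bits.

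The initial working memory may be any function of the dataset. The initial records of class $k$ and of its datapoints may be any function of the datapoints with label $k$. After $T$ iterations, the output $w_k$ may be any function of those datapoints, those records and the working memory. All of these functions may use a shared random string, and their computational cost is not counted.

When run with independent uniform draws in finite precision, the sampling methods listed above have this form, as do Implicit SGD and U-max. A class record can hold $w_k$ together with momentum terms, step sizes and running averages. A datapoint record can hold an estimate of its normalizer.

\subsection{Lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $0<\rho\le1/4$, let $K$ be a multiple of $4$ and let $N$ be a multiple of $2K$. There is a random dataset with equal class sizes, dimension $D=O(\rho^{-2}\log K)$ and margin $\rho/8$, on which the output $W$ of every sampled method satisfies
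\[
\Pr\Big[L(W)\le(1-2\rho)\log K\ \text{ or }\ W\text{ misclassifies at most }\tfrac N{64}\text{ datapoints}\Big]
\le\frac{C\,m^2S\,(T+K)}{\rho^2K^2}.
\]
\end{theorem}
\begin{proof}
See Appendices~\ref{app:delivery} and~\ref{app:lower}.
\end{proof}

Take $\rho=1/\log^2K$, and let $m$ and $S$ be polynomial in $D$ and $\log K$. For $T\le K^2/\mathrm{polylog}(K)$, with a suitable polylogarithm, the loss is then at least $\log K-o(1)$ with probability $1-o(1)$. The method has perplexity at least $(1-o(1))K$ on data for which perplexity $1+o(1)$ is attainable. When $N=2K$ it needs nearly $K$ epochs, which costs about as much as evaluating every normalizer in full.\footnote{A fixed ridge penalty $\frac\mu2\|W\|_F^2$ on the summed loss does not help. For constant $\rho$ and $N\ge K\log^3K$, the penalized optimum is still $o(1)$ per datapoint.}

In the hard dataset the classes come in groups of four. To fit its own datapoints without capturing those of a neighbor, a class must know a hidden sign that appears only in its neighbors' data. Two given classes are loaded together about once in $K^2/m^2$ iterations, which explains why SGD is slow. The difficulty is that a general update rule need not wait for this meeting. It can relay signs through other records and encode them so that one stored bit serves many classes. When the receivers want long messages, coding of this kind does give gains \citep{georgiadis,maddah}. Lemma~\ref{lem:delivery} rules out more than a constant gain when $m$ is fixed and each receiver wants a constant number of bits, even for a sender that knows the entire past.

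\subsection{Choice of sampling distribution}

Since the classes have equal sizes, any sampler based on label frequencies is uniform. Moderately adaptive samplers are covered as well. Suppose a class is drawn from a distribution, computed from the loaded data, that gives no class probability above $\Gamma/K$. Rejection sampling simulates this draw from $\lceil\Gamma\log(mKT)\rceil$ uniform slots, with failure probability at most $1/(mKT)$. Hence $K^{2-o(1)}$ iterations are still needed when $m$, $S$ and $\Gamma$ are $K^{o(1)}$.

Theorem~\ref{thm:lower} does not apply to algorithms that choose freely which records to read, for example by hashing. We treat them in Section~\ref{sec:general}.

\section{Optimal methods}

\subsection{Implicit SGD}\label{sec:implicit}

Let $\theta=(u,W)$ with $u\in\R^N$. Up to scaling and an additive constant, the terms of the unregularized double-sum of \citet{fagan} are
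\[
f_{ik}(\theta)=u_i+e^{-u_i}-1+(K-1)\,e^{x_i^\top(w_k-w_{y_i})-u_i}.
\]
Starting from $\theta_1=0$, their Implicit SGD method draws $i$ and $k\ne y_i$ uniformly and sets
\begin{equation}\label{eq:prox}
\theta_{t+1}=\argmin_\theta\Big\{f_{ik}(\theta)+\frac1{2\eta}\|\theta-\theta_t\|_2^2\Big\}.
\end{equation}
They show that this takes $O(D)$ operations and a one-dimensional bisection. Let $\bar W=\frac1T\sum_{t=1}^TW_t$.

\begin{theorem}\label{thm:implicit}
Let $0<\epsilon\le1$.
\begin{enumerate}
\item[(i)] If the data has margin $\gamma$, $\eta=1/(3K)$ and $T\ge6K^2\log^2(4K/\epsilon)/(\gamma^2\epsilon)$, then $\E L(\bar W)\le\epsilon$.
\item[(ii)] For any data, if $\eta=\epsilon/(3K)$ and $T\ge3K\big(KR^2+N(2R+\log K)^2\big)/\epsilon^2$, then $\E L(\bar W)\le L^*_R+\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:implicit}.
\end{proof}

No projection is needed and no constant is exponential in the size of the weights. The bound in (i) does not depend on $N$. On the data of Theorem~\ref{thm:lower} with $\rho=1/4$, Implicit SGD is a sampled method with $m=2$ and $S=O(\log^2K)$, and it reaches any constant loss in $O(K^2\log^2K)$ iterations. Every method with these values of $m$ and $S$ needs $\Omega(K^2/\log^2K)$ iterations merely to reach loss $\frac12\log K$.

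\subsection{Unrestricted algorithms}\label{sec:general}

A different approach is to search for the classes with the largest scores \citep{vijay,mussmann}. We show that every successful training algorithm can perform such a search. Consider the following tasks, with parameters $R\ge1$ and $0<\epsilon\le1/2$. Each must be completed with probability at least $1-\epsilon$.
\begin{description}
\item[Likelihood.] Given any dataset, find $W$ with $L(W)\le L^*_R+\epsilon$.
\item[Weak fit.] Given a dataset with margin $1/R$, find $W$ with $L(W)\le\log(K/2)$.
\item[Classification.] Given a dataset with margin $1/R$, find $W$ that misclassifies at most $\epsilon N$ datapoints.
\item[Normalizers.] Given $a_1,\dots,a_K,v_1,\dots,v_K\in\R^D$ of norm at most $R$, compute $\log\sum_ke^{a_i^\top v_k}$ to within $\epsilon$ for all but $\epsilon K$ indices $i$.
\item[Search.] Given $a_1,\dots,a_K,v_1,\dots,v_K\in\mathbb Z^D$ of norm at most $R$, find a $k$ that maximizes $a_i^\top v_k$ for all but $\epsilon K$ indices $i$.
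\end{description}
A task \emph{has exponent $c$} if some algorithm completes it in time $K^c$ times a polynomial in $D$, $R$, $1/\epsilon$, $\log K$ and, for the first three tasks, $\lceil N/K\rceil$.\footnote{We charge one unit for a memory access, a comparison, a uniform random number, or an arithmetic operation on reals, including $\exp$ and $\log$.}

\begin{theorem}\label{thm:equiv}
Let $c\ge1$. If any one of the five tasks has exponent $c$, then all five do.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:tosearch} and~\ref{app:totrain}.
\end{proof}

Suppose, for example, that a biased method halves the perplexity of the uniform prediction on all separable data in time nearly linear in $K$. Then the true likelihood can be maximized in nearly linear time, and the normalizers that the method was designed to avoid can be approximated equally fast.

The main step is the reduction from search to training. The converse uses the Gumbel-max idea, as \citet{mussmann} did, arranged here so that no power of $K$ is lost. \citet{huang} relate the evaluation of softmax attention to inner product search in fixed dimension.

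Brute force gives $c=2$. We know of no smaller exponent for Search, and one would refute the Hitting Set conjecture \citep[Theorem 4.7]{rohatgi}. Several conjectures of this kind were refuted in 2026 \citep{alman,fischer}, and none of our theorems assumes one.

\section{Conclusion}

In the worst case, sampling the classes moves a factor of $K$ from the cost of an iteration to the number of iterations, and no update rule can prevent this. Implicit SGD loses only logarithmic factors on separable data. Doing polynomially better by any means is equivalent to speeding up inner product search.

Our results concern the exponent of $K$. We do not claim that Theorem~\ref{thm:lower} is tight when $m$ or $S$ grows polynomially with $K$. The reductions behind Theorem~\ref{thm:equiv} lose large polynomial factors in the other parameters, and they leave the common exponent undetermined. It would also be useful to know which properties of real data allow sampled methods to beat the worst case.

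\begin{thebibliography}{99}\small
\bibitem[Agarwal and Bottou(2015)]{agarwal} A. Agarwal and L. Bottou. A lower bound for the optimization of finite sums. \emph{ICML}, 2015.
\bibitem[Alman and Vassilevska Williams(2026)]{alman} J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.
\bibitem[Audibert(2007)]{audibert} J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. \emph{NIPS}, 2007.
\bibitem[Backurs et al.(2017)]{backurs} A. Backurs, P. Indyk and L. Schmidt. On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks. \emph{NIPS}, 2017.
\bibitem[Bamler and Mandt(2020)]{bamler} R. Bamler and S. Mandt. Extreme classification via adversarial softmax approximation. \emph{ICLR}, 2020.
\bibitem[Bengio and Sen\'ecal(2008)]{bengio} Y. Bengio and J.-S. Sen\'ecal. Adaptive importance sampling to accelerate training of a neural probabilistic language model. \emph{IEEE Trans. Neural Networks}, 2008.
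\bibitem[Bertsekas(2011)]{bertsekas} D. Bertsekas. Incremental proximal methods for large scale convex optimization. \emph{Mathematical Programming}, 2011.
\bibitem[Clarkson(1995)]{clarkson} K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 1995.
\bibitem[Fagan and Iyengar(2018)]{fagan} F. Fagan and G. Iyengar. Unbiased scalable softmax optimization. arXiv:1803.08577, 2018.
\bibitem[Fischer(2026)]{fischer} N. Fischer. The hyperclique hypothesis is false. arXiv:2611.03880, 2026.
\bibitem[Georgiadis and Tassiulas(2009)]{georgiadis} L. Georgiadis and L. Tassiulas. Broadcast erasure channel with feedback: capacity and algorithms. \emph{NetCod}, 2009.
\bibitem[Huang and Chen(2026)]{huang} Z. Huang and G. Chen. Softmax attention with any temperature in fixed dimension: matching the best known maximum-inner-product bounds. arXiv:2611.06055, 2026.
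\bibitem[Iashchinskaia and Gladin(2026)]{gladin} E. Iashchinskaia and E. Gladin. Scalable Cox regression via grouped risk sets and sharper LogSumExp rates. arXiv:2609.40120, 2026.
\bibitem[Jaggi(2013)]{jaggi} M. Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. \emph{ICML}, 2013.
\bibitem[Kanade et al.(2024)]{kanade} V. Kanade, P. Rebeschini and T. Va\v{s}kevi\v{c}ius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. \emph{JMLR}, 2024.
\bibitem[Lin et al.(2025)]{lin} L.-C. Lin, Y. Liu and C.-J. Lin. Sampled estimators for softmax must be biased. \emph{NeurIPS}, 2025.
\bibitem[Maddah-Ali and Tse(2012)]{maddah} M. Maddah-Ali and D. Tse. Completely stale transmitter channel state information is still very useful. \emph{IEEE Trans. Information Theory}, 2012.
\bibitem[Miltersen et al.(1998)]{miltersen} P. Miltersen, N. Nisan, S. Safra and A. Wigderson. On data structures and asymmetric communication complexity. \emph{JCSS}, 1998.
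\bibitem[Mnih and Teh(2012)]{mnih} A. Mnih and Y. W. Teh. A fast and simple algorithm for training neural probabilistic language models. \emph{ICML}, 2012.
\bibitem[Mussmann et al.(2017)]{mussmann} S. Mussmann, D. Levy and S. Ermon. Fast amortized inference and learning in log-linear models with randomly perturbed nearest neighbor search. \emph{UAI}, 2017.
\bibitem[Raman et al.(2016)]{raman} P. Raman et al. DS-MLR: exploiting double separability for scaling up distributed multinomial logistic regression. arXiv:1604.04706, 2016.
\bibitem[Rohatgi(2019)]{rohatgi} D. Rohatgi. Conditional hardness of earth mover distance. arXiv:1909.11068, 2019.
\bibitem[Russo and Zou(2016)]{russo} D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}, 2016.
\bibitem[Titsias(2016)]{titsias} M. Titsias. One-vs-each approximation to softmax for scalable estimation of probabilities. \emph{NIPS}, 2016.
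\bibitem[Vijayanarasimhan et al.(2014)]{vijay} S. Vijayanarasimhan, J. Shlens, R. Monga and J. Yagnik. Deep networks with large output spaces. arXiv:1412.7479, 2014.
\bibitem[Wang and Yang(2022)]{wang} B. Wang and T. Yang. Finite-sum coupled compositional stochastic optimization: theory and applications. \emph{ICML}, 2022.
\bibitem[Wei et al.(2026)]{wei} X. Wei, L. Zhou, B. Wang, C.-J. Lin and T. Yang. A geometry-aware efficient algorithm for compositional entropic risk minimization. \emph{ICML}, 2026.
\bibitem[Woodworth and Srebro(2016)]{woodworth} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NIPS}, 2016.
\end{thebibliography}

\appendix

\section{Delivering secrets to random receivers}\label{app:delivery}

There are $n$ receivers. Receiver $j$ wants to learn a secret $\sigma_j$, and $\sigma_1,\dots,\sigma_n$ are independent and uniform on a set of four elements. In round $t=1,\dots,T$ a tuple $J_t\in[n]^m$ is drawn uniformly, independently of the history $H_{t-1}=(\sigma,J_1,\dots,J_{t-1})$. Write $J_{t,-s}$ for this tuple with slot $s$ omitted.

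For each slot $s$ there is a message $M_{t,s}(J_{t,-s})$. It is a function of $H_{t-1}$ and $J_{t,-s}$ that takes at most $e^B$ values, where $B\ge1$. Receiver $J_{t,s}$ is given $(t,s,J_{t,-s},M_{t,s}(J_{t,-s}))$, unless it also occupies another slot, in which case it is given nothing. Let $V_j^t$ be the list of everything given to receiver $j$ in the first $t$ rounds. Information is measured in nats, and $\mathbf u=(\frac14,\frac14,\frac14,\frac14)$.

\begin{lemma}\label{lem:delivery}
Let $U$ be any finite-valued random variable, and let $\pi_j$ be the conditional distribution of $\sigma_j$ given $(V_j^T,U)$. Then
\[
\sum_{j=1}^n\E\|\pi_j-\mathbf u\|_2^2\le16m\,I(U;H_T)+\frac{32m^2BT}n.
\]
\end{lemma}

The proof removes the rounds one at a time, in the spirit of round elimination \citep{miltersen}. A round of private messages is replaced by a message that is shown to everybody with probability $2m/n$. The replacement is compared with the original by a change of measure, as in \citet{russo}. This leaves a variance term, which we cancel by letting each receiver move only halfway in response to the public message. The same gain from strong convexity underlies the star and midpoint estimators \citep{audibert,kanade}.

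\begin{proof}
We may assume $p:=2m/n\le1$, since otherwise the right side exceeds $n$. For a probability vector $g\in\R^4$ let $b_j(g)=\|e_{\sigma_j}-g\|_2^2\in[0,2]$, where $e_{\sigma_j}$ is the indicator vector of $\sigma_j$. Given any observation, the expected loss is minimized by the conditional distribution $\pi$ of $\sigma_j$, and the minimum is $\frac34-\E\|\pi-\mathbf u\|_2^2$. Define
\[
\Psi_t=\inf_{U,g}\Big\{\sum_{j=1}^n\E\,b_j\big(g_j(V_j^t,U)\big)+16m\,I(U;H_t)\Big\}.
\]
The infimum is over finite-valued $U$ jointly distributed with $H_t$, and over functions $g_j$ whose values are probability vectors.

At $t=0$ the lists are empty. By Pinsker's inequality receiver $j$ has expected loss at least $\frac34-2I(U;\sigma_j)$. The secrets are independent, so $\sum_jI(U;\sigma_j)\le I(U;H_0)$. Hence $\Psi_0\ge3n/4$. We will show that
\begin{equation}\label{eq:step}
\Psi_{t-1}\le\Psi_t+16m\,pB.
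\end{equation}
It follows that $\Psi_T\ge3n/4-32m^2BT/n$, and taking $g_j=\pi_j$ in the definition of $\Psi_T$ proves the lemma.

\medskip\noindent\textbf{The value of round $t$.}
Fix a pair $(U,g)$ in the definition of $\Psi_t$, and condition on $(H_{t-1},U)$. Let $g_j^0=g_j(V_j^{t-1},U)$ be the prediction of receiver $j$ if it is given nothing in round $t$. For $J\in[n]^m$ and a slot $s$, put $j=J_s$. If $j$ does not occur in $J_{-s}$, let $g^1$ be its prediction after $(t,s,J_{-s},M_{t,s}(J_{-s}))$ is appended to $V_j^{t-1}$, and set
\[
\Delta_s(J)=b_j(g_j^0)-b_j(g^1).
\]
Otherwise set $\Delta_s(J)=0$. The total loss after round $t$ is $\sum_jb_j(g_j^0)-\sum_s\Delta_s(J_t)$.

Let $\tilde J$ be uniform on $[n]^m$ and independent of everything else. For distributions $P,Q$ and any function $\phi$ we have $\E_P\phi\le\mathrm{KL}(P\|Q)+\E_Q[e^\phi-1]$. Apply this with $\phi=\Delta_s/16$, with $Q$ uniform, and with $P$ the conditional distribution of $J_t$. Since $|\phi|\le1/8$ we have $e^\phi-1\le\phi+\phi^2$. The expected divergence is $I(U;J_t\mid H_{t-1})$. Summing over the slots gives
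\begin{equation}\label{eq:real}
\E\sum_s\Delta_s(J_t)\le16m\,I(U;J_t\mid H_{t-1})+\sum_s\E\Big[\Delta_s(\tilde J)+\tfrac1{16}\Delta_s(\tilde J)^2\Big].
\end{equation}

\medskip\noindent\textbf{A public substitute.}
Independently draw a uniform slot $\tilde s$ and a coin that shows heads with probability $p$. Let $U'$ consist of $U$, the coin, $\tilde s$, $\tilde J_{-\tilde s}$ and, on heads only, the message $M_{t,\tilde s}(\tilde J_{-\tilde s})$. The coin, $\tilde s$ and $\tilde J$ are independent of $(H_{t-1},U)$, so
\begin{equation}\label{eq:cost}
I(U';H_{t-1})\le I(U;H_{t-1})+pB.
\end{equation}
Define new predictions from $(V_j^{t-1},U')$ as follows. On tails, or if $j$ occurs in $\tilde J_{-\tilde s}$, receiver $j$ predicts $g_j^0$. Otherwise it computes the prediction $g^1$ that it would have made on being given the public message in slot $\tilde s$, and predicts $(g_j^0+g^1)/2$.

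Let $\Delta=b_j(g_j^0)-b_j(g^1)$. Probability vectors are within distance $\sqrt2$ of $e_{\sigma_j}$, so $|\Delta|\le2\sqrt2\,\|g_j^0-g^1\|_2$. The parallelogram identity gives
\[
b_j(g_j^0)-b_j\Big(\frac{g_j^0+g^1}2\Big)=\frac\Delta2+\frac{\|g_j^0-g^1\|_2^2}4\ge\frac12\Big(\Delta+\frac{\Delta^2}{16}\Big).
\]
A sum over the receivers is $n$ times an average over $\tilde J_{\tilde s}$. The new predictions therefore improve on $\sum_jb_j(g_j^0)$, in expectation, by at least
\[
\frac{pn}{2m}\sum_s\E\Big[\Delta_s(\tilde J)+\tfrac1{16}\Delta_s(\tilde J)^2\Big].
\]
Since $pn=2m$, this equals the last term of \eqref{eq:real}. So the new expected loss exceeds the old one by at most $16m\,I(U;J_t\mid H_{t-1})$. Add $16m$ times \eqref{eq:cost} and use $I(U;H_t)=I(U;H_{t-1})+I(U;J_t\mid H_{t-1})$. Taking the infimum over $(U,g)$ gives \eqref{eq:step}.
\end{proof}

\section{Proof of the lower bound}\label{app:lower}

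\subsection{The dataset}

Let $n=K/4$ and $d=\lceil256\rho^{-2}\log K\rceil$. Fix unit vectors $c_1,\dots,c_n\in\R^d$ with $|c_j^\top c_{j'}|\le\rho/8$ for $j\ne j'$. They exist because, by Hoeffding's inequality, two random vectors in $\{\pm d^{-1/2}\}^d$ violate this with probability at most $2e^{-d\rho^2/128}\le2/K^2$.

The feature space is $\R^4\otimes\R^d$, where $\R^4$ has orthonormal basis $e_1,e_2,e_1',e_2'$. Group $j\in[n]$ has an independent uniform secret $\sigma_j=(\sigma_{j1},\sigma_{j2})\in\{\pm1\}^2$ and four classes $(j,r,\pm)$ with $r\in\{1,2\}$. Write $\bar r=3-r$ and $z_{jr}=e_r+\sigma_{jr}e_r'$. Class $(j,r,+)$ has the two datapoints
\[
x_{jr}=\tfrac12\,z_{j\bar r}\otimes c_j,\qquad x'_{jr}=\tfrac12\,(2\rho e_r-z_{j\bar r})\otimes c_j,
\]
and class $(j,r,-)$ has their negatives. Each datapoint has norm below one and is repeated $N/(2K)$ times. The data of classes $(j,r,\pm)$ depends on $\sigma_{j\bar r}$ and on no other sign.

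\begin{lemma}
The dataset has margin $\rho/8$.
\end{lemma}
\begin{proof}
Let $w^\circ_{(j,r,\pm)}=\pm\frac12(e_r-\sigma_{jr}e_r'+\rho e_{\bar r})\otimes c_j$, which has norm below one. On both $x_{jr}$ and $x'_{jr}$, class $(j,r,\pm)$ scores $\pm\rho/4$. Class $(j,\bar r,\pm)$ scores $0$ on $x_{jr}$ and $\pm\rho^2/2$ on $x'_{jr}$, and $\rho^2/2\le\rho/8$. A class in another group $j'$ scores at most $|c_j^\top c_{j'}|\le\rho/8$. The negated datapoints are symmetric.
\end{proof}

Let $L_j(W)$ be the mean loss on group $j$, and define
\[
v_{jr}=w_{(j,r,+)}-w_{(j,r,-)},\qquad
Y_j(W)=\frac\rho8\sum_{r=1}^2\sigma_{jr}\,v_{jr}^\top(e_r'\otimes c_j),\qquad
\Lambda=(1-\rho)\log K.
\]

\begin{lemma}\label{lem:group}
Every $W$ satisfies $L_j(W)\ge\Lambda+Y_j(W)$. If $Y_j(W)\ge0$, then $W$ misclassifies a datapoint of group $j$.
\end{lemma}
\begin{proof}
Put $A(x)=\log\sum_ke^{x^\top w_k}+\log\sum_ke^{-x^\top w_k}$. The four distinct datapoints of classes $(j,r,\pm)$ have total loss
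\[
A(x_{jr})+A(x'_{jr})-v_{jr}^\top(x_{jr}+x'_{jr}),\qquad\text{where }x_{jr}+x'_{jr}=\rho\,e_r\otimes c_j.
\]
The Cauchy--Schwarz inequality gives $A(x)\ge2\log K$. Keeping one term of each sum gives $A(x)\ge v_{j\bar r}^\top x$. Use the first bound for $x'_{jr}$, and combine the two with weights $1-2\rho$ and $2\rho$ for $x_{jr}$. The total loss is then at least
\[
4\Lambda+\rho\,v_{j\bar r}^\top(z_{j\bar r}\otimes c_j)-\rho\,v_{jr}^\top(e_r\otimes c_j).
\]
On summing over $r$, the terms in $e_1$ and $e_2$ cancel. Dividing by eight gives the first claim. If the whole group is classified correctly, then $L_j(\lambda W)\to0$ as $\lambda\to\infty$. Since $L_j(\lambda W)\ge\Lambda+\lambda Y_j(W)$, this forces $Y_j(W)<0$.
\end{proof}

\subsection{Applying the delivery bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Drawing a uniform class or datapoint amounts to drawing a uniform group and, independently, a position within the group. Fix all of the positions and the method's random string. It suffices to prove the bound for each such choice. What remains random is $\sigma$ and the tuples $J_t$ of groups.

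Let $M_{t,s}$ consist of the working memory and the contents loaded by the slots other than $s$, before the update in iteration $t$. It is a function of $H_{t-1}$ and $J_{t,-s}$. A feature vector is determined by its index and one sign, so given $J_{t,-s}$ the message can be written in $S+m\le2S$ bits. We are in the setting of Appendix~\ref{app:delivery}, with the groups as receivers and $B=2S$.

Say that a group \emph{collides} if it occupies two slots in some iteration. The expected number of such groups is at most $m^2T/(2n)$. So more than $\rho n/8$ groups collide with probability at most $4m^2T/(\rho n^2)$. Let $\mathcal E$ be the event that at most $\rho n/8$ groups collide and $L(W)\le(1-2\rho)\log K$. Let $U$ consist of the indicator of $\mathcal E$ and the final working memory. Then $I(U;H_T)\le2S$, and Lemma~\ref{lem:delivery} gives
\begin{equation}\label{eq:alpha}
\alpha:=\frac1n\sum_j\E\|\pi_j-\mathbf u\|_2^2\le\frac{64m^2S(T+n)}{n^2}.
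\end{equation}

Given $(V_j^T,U)$ and a candidate secret $\tau\in\{\pm1\}^2$, we can replay each class of group $j$. We initialize its records from the data that it would have under $\tau$, apply the update rule with the messages addressed to it, and apply the output rule. Let $\hat Y_j(\tau)$ be the resulting value of $Y_j$, with $\tau$ in place of $\sigma_j$. If the group does not collide, then $\hat Y_j(\sigma_j)=Y_j(W)$. For fixed $(V_j^T,U)$, the replayed $v_{jr}$ depends on $\tau$ only through $\tau_{\bar r}$, and it is multiplied by $\tau_r$. Hence
\begin{equation}\label{eq:zero}
\sum_\tau\hat Y_j(\tau)=0.
\end{equation}

Let $h_j(\tau)$ be $1+\hat Y_j(\tau)/\Lambda$ clipped to $[0,4]$. Its four values have average at least one. This is immediate if one of them equals $4$, and otherwise it follows from \eqref{eq:zero}. Since $\pi_j-\mathbf u$ sums to zero and $\|h_j-2\cdot\mathbf 1\|_2\le4$,
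\begin{equation}\label{eq:hlow}
\E[h_j(\sigma_j)\mid V_j^T,U]\ge1-4\|\pi_j-\mathbf u\|_2.
\end{equation}
If group $j$ does not collide, Lemma~\ref{lem:group} and $L_j\ge0$ give $h_j(\sigma_j)\le L_j(W)/\Lambda$. So on $\mathcal E$,
\begin{equation}\label{eq:hup}
\frac1n\sum_jh_j(\sigma_j)\le\frac{1-2\rho}{1-\rho}+4\cdot\frac\rho8\le1-\frac\rho2.
\end{equation}
The event $\mathcal E$ is determined by $U$. Combining \eqref{eq:hlow}, \eqref{eq:hup} and the Cauchy--Schwarz inequality,
\[
\frac\rho2\Pr[\mathcal E]\le\frac4n\sum_j\E\big[\mathbf 1_{\mathcal E}\|\pi_j-\mathbf u\|_2\big]\le4\sqrt{\alpha\Pr[\mathcal E]}.
\]
Thus $\Pr[\mathcal E]\le64\alpha/\rho^2$.

For misclassification, let $\mathcal E$ instead be the event that at most $\rho n/8$ groups collide and at most $N/64$ datapoints are misclassified. Put $h_j(\tau)=4$ if $\hat Y_j(\tau)\ge0$, and $h_j(\tau)=0$ otherwise. By \eqref{eq:zero} its average is at least one. On $\mathcal E$ at most $n/8$ groups contain an error, so Lemma~\ref{lem:group} gives $\frac1n\sum_jh_j(\sigma_j)\le\frac12+\frac\rho2\le1-\frac\rho2$. The same argument yields $\Pr[\mathcal E]\le64\alpha/\rho^2$. Adding these two bounds to the collision probability and using \eqref{eq:alpha} proves the theorem.
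\end{proof}

\section{Proof of the Implicit SGD rate}\label{app:implicit}

\begin{proof}[Proof of Theorem~\ref{thm:implicit}]
Each $f_{ik}$ is convex, so the objective in \eqref{eq:prox} is $1/\eta$-strongly convex. This gives the standard proximal inequality \citep{bertsekas}: for every $\theta$,
\begin{equation}\label{eq:three}
f_{ik}(\theta_{t+1})+\frac{\|\theta_{t+1}-\theta_t\|_2^2}{2\eta}\le f_{ik}(\theta)+\frac{\|\theta-\theta_t\|_2^2-\|\theta-\theta_{t+1}\|_2^2}{2\eta}.
\end{equation}
The gradient at $\theta_t$ can be exponentially large, so we linearize elsewhere. Let $\theta_t'$ have weights $W_t$ and auxiliary variables $u_i=\ell_i(W_t)$, and let $g=\nabla f_{ik}(\theta_t')$. By convexity and completing the square, the left side of \eqref{eq:three} is at least
\[
f_{ik}(\theta_t')+g^\top(\theta_t-\theta_t')-\frac\eta2\|g\|_2^2.
\]
Let $p_{ik}$ be the softmax probabilities at $W_t$. The $u_i$ component of $g$ is $1-p_{iy_i}-(K-1)p_{ik}$, which has mean zero over $k\ne y_i$. The other nonzero components are $\pm(K-1)p_{ik}x_i$, in columns $k$ and $y_i$. Since $\theta_t$ and $\theta_t'$ differ only in $u$, the middle term has mean zero. Moreover $\E_kf_{ik}(\theta_t')=\ell_i(W_t)$ and
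\[
\E_k\|g\|_2^2\le3(K-1)\sum_{k\ne y_i}p_{ik}^2\le3K(1-p_{iy_i})\le3K\min\{1,\ell_i(W_t)\}.
\]
Take expectations in \eqref{eq:three} and sum over $t$. With $f=\E_{ik}f_{ik}$ we obtain
\[
\frac1T\sum_{t=1}^T\E\Big[L(W_t)-\frac{3\eta K}2\min\{1,L(W_t)\}\Big]\le f(\theta)+\frac{\|\theta\|_2^2}{2\eta T}.
\]
By convexity, $L(\bar W)$ is at most the average of the $L(W_t)$.

For (i), take $\theta=(0,RW^\circ)$ with $R=\gamma^{-1}\log(4K/\epsilon)$. Then $f(\theta)\le Ke^{-R\gamma}=\epsilon/4$ and $\|\theta\|_2^2\le KR^2$. Hence $\E L(\bar W)\le\epsilon/2+3K^2R^2/T\le\epsilon$.

For (ii), take $W$ attaining $L^*_R$, and $u_i=\ell_i(W)\le2R+\log K$. Then $f(\theta)=L^*_R$, and $\E L(\bar W)\le L^*_R+\epsilon/2+3K\|\theta\|_2^2/(2\epsilon T)\le L^*_R+\epsilon$.
\end{proof}

\noindent\textbf{Finite precision.}
Since $f_{ik}\ge0$ and $f_{ik}(0)=K-1$, inequality \eqref{eq:three} with $\theta=0$ gives $\|\theta_t\|_2^2\le t$. Proximal maps are nonexpansive, so rounding errors accumulate at most additively, and $L$ is $\sqrt2$-Lipschitz. Thus $O(\log(DT/\epsilon))$ bits per number change the loss by at most $\epsilon$. Each class maintains its column of $\bar W$ by storing a running sum and the time of its last update. Draws with $k=y_i$ are skipped. Implicit SGD is therefore a sampled method with $m=2$ and $S=O(D\log(DT/\epsilon))$.

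\section{From training to search}\label{app:tosearch}

We use one auxiliary task.
\begin{description}
\item[Maxima.] Given $a_1,\dots,a_n,v_1,\dots,v_n$ in the unit ball, compute $\mu(a_i)=\max_ka_i^\top v_k$ to within $\epsilon$ for all but $\epsilon n$ indices $i$. Here $n$ plays the role of $K$.
\end{description}
Below, $\poly$ denotes a polynomial in the parameters allowed in the definition of an exponent and in $1/\delta$, where $\delta\le1/10$ is a tolerance. By Markov's inequality, it is enough to make the expected fraction of wrong answers, or the expected excess loss within the norm constraint, at most $\epsilon^2$.

Two reductions are immediate. On data with margin $1/R$, Likelihood with radius $R\log(3K/\epsilon)$ and accuracy $\epsilon/3$ gives $L(W)\le2\epsilon/3$. This solves Weak fit. It also solves Classification, because a misclassified datapoint has loss at least $\log2$. Next, Normalizers solves Maxima, because $\lambda^{-1}\log\sum_ke^{\lambda a^\top v_k}$ is within $\lambda^{-1}\log n$ of $\mu(a)$.

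This appendix solves Maxima using Weak fit or Classification, and then solves Search using Maxima. Appendix~\ref{app:totrain} solves Normalizers and Likelihood using Search. Together these reductions prove Theorem~\ref{thm:equiv}.

\subsection{Encoding Maxima as a separable dataset}

Replace every input vector $z$ by $(z,1)/\sqrt2$, so that all inner products lie in $[0,1]$. This loses a factor of two in accuracy. Let $d$ be the new dimension and put
\[
h=\lceil\log_2n\rceil,\qquad G=\lceil\delta^{-2}\log(2n/\delta)\rceil,\qquad X=2h+d+1,\qquad\eta=\frac\delta{25XG}.
\]

\noindent\textbf{Buckets.}
Take $G$ independent uniform permutations of the queries $a_i$. Bucket $\beta\in[n]$ contains the $\beta$th query of each, denoted $a_{\beta1},\dots,a_{\beta G}$. Let $\bar\mu_\beta=\frac1G\sum_g\mu(a_{\beta g})$, and compute $\bar\mu_1$ by brute force. By Hoeffding's inequality, with probability at least $1-\delta$ all the $\bar\mu_\beta$ are within $\delta$ of their common mean, and hence within $2\delta$ of $\bar\mu_1$. We condition on this event. If it fails, the training algorithm is simply stopped at its time limit.

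\medskip\noindent\textbf{Classes.}
There are $K=2n+2$ classes: two reference classes named $0$ and $1$, a \emph{vector class} for each $v_k$, and a \emph{bucket class} for each $\beta$. The feature space consists of two coordinates $e_1,e_2$, an address block $\R^{1+h}$ for the vector classes, another for the bucket classes, a block $\R^d$ that contains the input vectors, and threshold coordinates $s_1,\dots,s_G$. Give the classes of each type distinct codes $c_k\in\{\pm1\}^h$, and let $A_k$ be $(1,c_k)$ placed in the address block of that type. The intended classifier is
\[
w_0^\circ=0,\qquad w_1^\circ=e_1+e_2,\qquad w_k^\circ=e_2+A_k+v_k,\qquad
w_\beta^\circ=e_2+A_\beta+\sum_g\big(\mu(a_{\beta g})+\delta\big)s_g.
\]
The thresholds of the bucket classes lie in $[0,2]$. All other entries are \emph{known} to the reduction and lie in $[-1,1]$.

For a vector or bucket class $k$, let $F_k$ be $(-h,c_k)$ in its own address block. Let $E_k$ be $F_k$ plus $(-2,0,\dots,0)$ in the other address block. Then $E_k^\top w_l^\circ$ is zero for $l\in\{0,1,k\}$ and at most $-2$ otherwise. The pairs $\{k,0\}$, $\{k,1\}$ and $\{1,0\}$ have the \emph{selectors} $E_k-e_1$, $E_k+e_2$ and $e_1-e_2$, respectively. On its selector, the two classes of a pair tie under $W^\circ$ and lead all others by at least one.

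\medskip\noindent\textbf{Datapoints.}
A \emph{test} $(k,l,\alpha)$ consists of such a pair, with selector $E$, and a vector $\alpha$ with $\|\alpha\|_1\le3$ and $\alpha^\top(w_k^\circ-w_l^\circ)\ge\eta$. It contributes the two datapoints
\[
(13E+\alpha,\ k)\qquad\text{and}\qquad(13E-\alpha,\ l).
\]
Since $\alpha$ changes any difference of scores under $W^\circ$ by at most $12$, both labels win by at least $\eta$. The dataset consists of the following items, each \emph{owned} by the class named first.
\begin{enumerate}
\item For each class $k\ne0$ and each known entry $r$ of $w_k^\circ$, the two tests $\big(k,0,\ \eta e_2\pm(e_r-w^\circ_{kr}e_2)\big)$.
\item For each vector or bucket class $k$, the two tests $(1,k,\ \eta e_1\pm e_2)$.
\item For each bucket $\beta$, the test $\big(\beta,0,\ (\bar\mu_1+4\delta)e_2-\frac1G\sum_gs_g\big)$.
\item For each bucket $\beta$ and each $g$, the datapoint $(F_\beta+a_{\beta g}+s_g,\ \beta)$.
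\end{enumerate}
In items 1 and 2, $\alpha$ applied to the difference of the two intended columns is exactly $\eta$. In item 3 it is $\bar\mu_1+3\delta-\bar\mu_\beta\ge\delta$. So these are valid tests. In item 4, class $\beta$ scores $\mu(a_{\beta g})+\delta$, vector class $k$ scores $a_{\beta g}^\top v_k$, and every other class scores at most zero.

Given a positive probability vector $\omega$ on the vector classes, repeat the datapoints owned by vector class $k$ a total of $\lceil n\omega_k\rceil$ times. Repeat those owned by reference class $1$ a total of $n$ times. The dataset has size $N_0\le n\cdot\poly$. After a common rescaling into the unit ball it has margin $1/\poly$. We absorb this rescaling into $W$.

\subsection{Properties of the trained classifier}

Given $W$, subtract $w_0$ from every column, which changes no loss or prediction. Let $t_k=e_2^\top w_k$, $t=t_1$ and $t_+=\max\{t,0\}$. The \emph{violation} of a datapoint $(x,y)$ is $\max_lx^\top(w_l-w_y)$. It is nonnegative and at most the loss of that datapoint. The \emph{defect} of a test $(k,l,\alpha)$ is $\max\{0,-\alpha^\top(w_k-w_l)\}$. Adding the inequalities for its two datapoints cancels the selector, so the defect is at most the mean of their violations. Let $\nu_k$ be the largest defect among the tests owned by $k$, also counting, for a bucket class, the violations in item 4. Put $\nu_0=0$.

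Items 1 and 2 give
\[
|w_{kr}-t_kw^\circ_{kr}|\le\eta t_k+\nu_k,\qquad|t-t_k|\le\eta(w_{11}-w_{k1})+\nu_k.
\]
Since $\eta\le1/10$, the first inequality gives $w_{11}\le1.1t_++\nu_1$ and $-w_{k1}\le0.1(t_++|t-t_k|)+\nu_k$. The second then gives $|t-t_k|\le2(\eta t_++\nu_1+\nu_k)$. Substituting back, every known entry of every class satisfies
\begin{equation}\label{eq:rigid}
|w_{kr}-t\,w^\circ_{kr}|\le4(\eta t_++\nu_1+\nu_k).
\end{equation}

\begin{lemma}\label{lem:good}
One successful call to Classification or to Weak fit yields a $W$ for which $t>0$ and at most $\eta n$ of the $N_0$ datapoints have violation above $\eta t$.
\end{lemma}
\begin{proof}
Call Classification with error at most $\eta n/N_0$. Correctly classified datapoints have no violation. Those owned by class $1$ have $n>\eta n$ copies, so they are all correct. In particular, adding the two strict inequalities for the test $(1,0,\eta e_2)$, which is item 1 with $r=2$, gives $t>0$.

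For Weak fit we enlarge the dataset. Let $z_0=-e_2$, $z_1=e_1$, and $z_k=E_k+e_2-e_1$ for the other classes. Under $W^\circ$, class $k$ wins on $z_k$ by at least one. These vectors have no threshold coordinates, and $\|z_k\|_1\le Z:=2h+4$. Put
\[
M=\Big\lceil\frac{6N_0\log K}K\Big\rceil,\qquad N=N_0+MK,\qquad V=\frac{N\log K}n,\qquad\zeta=\frac{\eta^2}{16ZV},
\]
and add $M$ copies of $(\zeta z_k,k)$ for each $k$. The size is still $n\cdot\poly$ and the margin is still $1/\poly$.

Suppose $L(W)\le\log(K/2)$. The violations sum to at most $nV$, so $\nu_1\le V$ and $\frac1K\sum_k\nu_k\le V$. The test $(1,0,\eta e_2)$ gives $|t|\le t_++V/\eta$. Write $\|\cdot\|_*$ for the largest absolute value of an entry outside the threshold coordinates. By \eqref{eq:rigid},
\[
\frac1K\sum_k\|w_k\|_*\le|t|+4\eta t_++8V\le2\Big(t_++\frac V\eta\Big).
\]
The mean loss on the added datapoints is at most $\frac N{MK}\log(K/2)\le\log K-\frac12$. By Jensen's inequality, the loss on $(\zeta z_k,k)$ is at least $\log K-\zeta z_k^\top(w_k-\bar w)$, where $\bar w$ is the mean column. Therefore
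\[
\frac12\le2\zeta Z\cdot\frac1K\sum_k\|w_k\|_*\le4\zeta Z\Big(t_++\frac V\eta\Big),
\]
which gives $t\ge V/\eta^2$. At most $nV/(\eta t)\le\eta n$ violations can then exceed $\eta t$.
\end{proof}

\subsection{Reading off the maxima}

Let $W$ be as in Lemma~\ref{lem:good}, and call class $k$ \emph{bad} if $\nu_k>\eta t$. Counting copies shows that class $1$ is not bad, that at most $\eta n$ buckets are bad, and that the bad vector classes have $\omega$-weight at most $\eta$. By \eqref{eq:rigid}, if $k$ is not bad then the known entries of $w_k^\circ$ are within $12\eta$ of those of $w_k/t$.

Set $\hat\mu_{\beta g}=s_g^\top w_\beta/t$. Fix a maximizing vector class for each query. Call a bucket \emph{clean} if neither it nor any of its $G$ maximizers is bad. The datapoints in item 4 have $\ell_1$ norm at most $X$. For a clean bucket, items 4 and 3 therefore give
\[
\hat\mu_{\beta g}\ge\mu(a_{\beta g})-24\eta X-\eta\ge\mu(a_{\beta g})-\delta,\qquad
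\frac1G\sum_g\hat\mu_{\beta g}\le(\bar\mu_1+4\delta)(1+12\eta)+\eta\le\bar\mu_\beta+7\delta.
\]
So the mean absolute error in a clean bucket is at most $9\delta$, and at most a $9\sqrt\delta$ fraction of its errors exceed $\sqrt\delta$.

A few bad vector classes might be the maximizers of most queries. We prevent this by reweighting, as in \citet{clarkson}. Start with uniform $\omega$ and train $P=\lceil h/\eta\rceil$ times, each with failure probability at most $\delta/P$. After each round, double the weights of the bad vector classes. They can be identified in time $n\cdot\poly$, since a defect involves only two columns. The total unnormalized weight grows by a factor of at most $1+\eta$ per round. A vector class that is bad in $b$ rounds thus has $2^b\le n(1+\eta)^P$, and so $b\le3\eta P$. Averaged over the rounds, at most an $\eta+3\eta G\le\delta$ fraction of buckets are not clean.

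Finally choose a round and an index $g$ uniformly, and report $\hat\mu_{\beta g}$ for query $a_{\beta g}$. This answers every query once. The expected fraction of errors above $\sqrt\delta$ is at most $3\delta+9\sqrt\delta\le12\sqrt\delta$. Taking $\sqrt\delta=\epsilon^2/12$ shows that Maxima has exponent $c$ whenever Weak fit or Classification does.

\subsection{From maxima to maximizers}

In Search the scores are integers, so a class that is not a maximizer trails by at least one. To break ties, draw independent standard exponentials $\xi_k$ and let $B=\log(K/\delta)$. With probability at least $1-\delta$ all the $\xi_k$ are at most $B$. Append the coordinate $\xi_k/(2B)$ to $v_k$ and the coordinate $1$ to each query. The gap between the two largest of several independent standard exponentials is standard exponential. Hence, for each query, with probability at least $1-2\delta$ one of its original maximizers now leads all other classes by $\delta/(2B)$.

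Number the classes from $0$ to $K-1$. For each binary digit, split the classes according to that digit and pad both parts to size $K$ by repetition. After rescaling into the unit ball, run Maxima on both parts with accuracy finer than half the lead. The larger answer reveals that digit of the leader. There are $O(\log K)$ calls, so accuracy $1/\poly$ makes the expected fraction of wrong answers $O(\delta)$. Thus Search has exponent $c$ whenever Maxima does.

\section{From search to training}\label{app:totrain}

Assume that Search has exponent $c$.

\subsection{Sampling from the softmax}

Let $w_1,\dots,w_K$ and $K$ query points have norm at most $R$. Give each class an independent uniform position $\phi_k\in[0,1)$. For a query $a$, draw an independent uniform offset $o\in[0,1)$ and put
\[
U_k=(\phi_k-o)\bmod1,\qquad\xi_k=-\log(1-U_k),\qquad\tau_k=\xi_ke^{-a^\top w_k},\qquad\kappa=\argmin_k\tau_k.
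\]
For one query, the $\xi_k$ are independent standard exponentials. So the \emph{winner} $\kappa$ has the softmax distribution, and $Z\tau_\kappa$ is standard exponential, where $Z=\sum_ke^{a^\top w_k}$. We call $K$ queries that share the same positions a \emph{batch}.

\begin{lemma}\label{lem:race}
The winners of a batch can be computed in time $K^c\cdot\poly$, with an expected fraction of errors at most $7\delta$.
\end{lemma}
\begin{proof}
Round the vectors to a grid so that no score changes by more than $\delta$, and scale them to integers. Sort the classes by position. Let $b$ run through the values $(\delta/K)e^{j\delta}$, $j=0,1,\dots$, until it first exceeds $\log(1/\delta)$. For each query and each $b$, the set $\{k:\xi_k\le b\}$ is a cyclic interval of ranks, and so it is a union of $O(\log K)$ dyadic blocks.

We find a maximizer of the rounded score in each block. To restrict a search to a block, append to each $w_k$ the binary digits of its rank, written as $\pm1$. Append to the query the leading digits shared by the block, multiplied by an integer exceeding twice the largest possible absolute score, followed by zeros. All of these queries are answered by $\poly$ calls to Search. We choose its accuracy so that, in expectation, at most a $\delta$ fraction of the batch meets a wrong answer. For each query we output the returned class with the smallest $\tau_k$.

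We have $\Pr[\min_k\xi_k<\delta/K]\le\delta$. Since $\xi_\kappa\le Z\tau_\kappa$, we also have $\Pr[\xi_\kappa>\log(1/\delta)]\le\delta$. Given $\kappa$ and $\tau_\kappa$, the gap to the second smallest $\tau_k$ is exponential with rate at most $Z$. So another class has $\tau_k\le e^{3\delta}\tau_\kappa$ with probability at most $e^{3\delta}-1\le4\delta$.

Outside these events, some $b$ lies in $[\xi_\kappa,e^\delta\xi_\kappa]$. The class $k$ returned for the block containing $\kappa$ has $\xi_k\le e^\delta\xi_\kappa$ and $a^\top w_k\ge a^\top w_\kappa-2\delta$. Thus $\tau_k\le e^{3\delta}\tau_\kappa$, which forces $k=\kappa$.
\end{proof}

For Normalizers, run $M$ independent batches on the same queries. The average of a query's $M$ winning times has mean $1/Z$ and variance $1/(MZ^2)$. By Chebyshev's inequality, minus its logarithm is within $\epsilon$ of $\log Z$ except with probability $O(1/(M\epsilon^2))$. An expected fraction of at most $7M\delta$ of the queries meet a wrong winner. Suitable $M=O(\epsilon^{-4})$ and $\delta=\Omega(\epsilon^6)$ show that Normalizers has exponent $c$.

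\subsection{Estimating the gradient}

Write $\|G\|_{2,1}$ for the sum of the Euclidean norms of the columns of $G$. If $i$ is uniform and $\kappa$ is the winner for $x_i$, then $\nabla L(W)=\E[x_i(e_\kappa-e_{y_i})^\top]$. Run $M$ independent batches, each on $K$ independent uniform datapoints. Let $\hat G$ be the average of these matrices, using the computed winners.

Put $B=\log(1/\delta)$, and let $\tilde G$ be the average of $x_i(\mathbf 1\{Z\tau_\kappa\le B\}e_\kappa-e_{y_i})^\top$, using the true winners. The indicator fails with probability $\delta$. Together with Lemma~\ref{lem:race} this gives
\[
\E\|\hat G-\tilde G\|_{2,1}\le15\delta,\qquad\|\E\tilde G-\nabla L(W)\|_{2,1}\le\delta.
\]

Condition on the positions in one batch. Its $K$ samples are then independent. Let $p_{ik}$ be the softmax probabilities. If $\kappa=k$ and $Z\tau_k\le B$, then $U_k\le\xi_k\le Bp_{ik}$, and $U_k$ is still uniform because of the offset. So column $k$ of a sample, which has norm at most one, is nonzero with probability at most
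\[
q_k=\frac1N\sum_i\big(Bp_{ik}+\mathbf 1\{y_i=k\}\big),\qquad\text{where }\sum_kq_k=B+1.
\]
The expected squared norm of column $k$ of the batch mean is at most $q_k^2+q_k/K\le(q_k+1/K)^2$. Since the batches are independent, $\E\|\tilde G-\E\tilde G\|_{2,1}\le(B+2)/\sqrt M$. With $M=\lceil(B+2)^2/\delta^2\rceil$ we conclude that
\begin{equation}\label{eq:grad}
\E\|\hat G-\nabla L(W)\|_{2,1}\le17\delta.
\end{equation}

\subsection{Minimizing the loss}

We use the Frank--Wolfe method with inexact gradients \citep{jaggi}. Start from $W_0=0$. At step $t$ compute $\hat G$ at $W_t$. Let $V_t$ have columns $-R\hat G_k/\|\hat G_k\|_2$, or zero where $\hat G_k=0$, and set $W_{t+1}=(1-\lambda)W_t+\lambda V_t$. All iterates have columns of norm at most $R$.

The direction $V_t-W_t$ changes each score by at most $2R$. The second derivative of $\ell_i$ along it is a variance of these changes, and so is at most $4R^2$. Let $W^*$ attain $L^*_R$. Since $V_t$ minimizes $\langle\hat G,\cdot\rangle$ over the feasible set,
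\[
L(W_{t+1})\le L(W_t)+\lambda\langle\nabla L(W_t),W^*-W_t\rangle+2\lambda R\|\hat G-\nabla L(W_t)\|_{2,1}+2\lambda^2R^2.
\]
By convexity the inner product is at most $L^*_R-L(W_t)$. Using \eqref{eq:grad} and iterating,
\[
\E L(W_t)-L^*_R\le e^{-\lambda t}\log K+34R\delta+2\lambda R^2.
\]
Take $\lambda=\epsilon^2/(6R^2)$, $\delta=\epsilon^2/(102R)$ and $t=\lceil\lambda^{-1}\log(3\epsilon^{-2}\log K)\rceil$. The expected excess loss is then at most $\epsilon^2$, after $\poly$ steps that each take time $K^c\cdot\poly$. So Likelihood has exponent $c$, which completes the proof of Theorem~\ref{thm:equiv}.\qed

\end{document}
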